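# A STRATIFIED TWO-TIME-SCALE SEARCH ALGORITHM WITH SHARP ALMOST SURE RATES UNDER LEVEL-SET CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study model-based random search for maximizing a bounded, possibly discontinuous function on a $d$-dimensional box. Our algorithm modifies the two-time-scale method of Zhang and Hu (2017). It takes one observation per iteration, stores $O(d)$ numbers, and needs no upper bound on the objective. Under their two assumptions on the objective, its model converges almost surely to the optimizer, even with noise of bounded variance. Under an additional volume condition on the near-optimal level sets, the error reported after $k$ observations is eventually at most a constant times the radius of the level set with optimality gap $\exp(-ck/\ln k)$ for exact observations, and gap $\sqrt{\ln\ln k/k}$ for noisy ones. If the level sets also contain boxes of comparable size, exact observations give gap $\exp(-ck)$. Each case has its own schedule, which uses no constants of the objective or the noise. No algorithm can improve the order of the noisy rate, or of either exponent, over the corresponding class.

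## 1 INTRODUCTION

The problem addressed in this paper is to find

$$x^*\in\arg\max_{x\in\mathbb X}H(x),\qquad \mathbb X=[0,1]^d, \tag{1}$$

where $H$ is bounded and measurable and has a unique maximizer. Other boxes reduce to this one by scaling. The function is accessible only through observations at chosen points, which may be exact or noisy. We write $\Delta(x)=H(x^*)-H(x)$ for the optimality gap and $k$ for the number of observations.

Model-based methods sample from a parameterized distribution and move it toward good solutions. Model-based Annealing Random Search (MARS) does this by matching the moments of a Boltzmann distribution, using a growing population (Hu and Hu 2011). Hu, Zhou, and Fan (2014) avoid this growth by averaging, and Joseph and Bhatnagar (2018) give an incremental cross-entropy method. Zhang and Hu (2017) proposed TS-MARS, which uses one sample per iteration and a known upper bound on $H$. Their main theorem asserts almost sure convergence of the model to $x^*$ for exact observations and gives no rate. They later treated noise (Zhang and Hu 2019) and obtained a finite-time bound for Lipschitz problems with a method that retains all observations (Zhang and Hu 2022).

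Fast rates have mostly required $H$ to be nearly optimal at *every* point near $x^*$. For objectives between two quadratics, suitably tuned Boltzmann averages of normal samples converge linearly (Luo, Xu, and Rabitz 2020). In the most favorable case for tree search, near-optimality dimension zero, the gap is $e^{-ck}$ with known smoothness (Munos 2011) and $e^{-ck/\ln k}$ with unknown smoothness (Bartlett, Gabillon, and Valko 2019). With noise, Grill, Valko, and Munos (2015) obtain an expected gap of $O(\ln k/\sqrt k)$ in that case. Bull (2015) obtains $k^{-1/2}$ up to logarithms for continuous objectives with polynomial maxima.

The assumptions of TS-MARS are of a different kind. They say only that near-optimal points lie close to $x^*$ and have positive volume. A quantitative version is that, for some $c,p_1,\dots,p_d>0$, all $x$, and all small $\varepsilon$,

$$\Delta(x)\ge c\max_i|x_i-x_i^*|^{p_i},\qquad \operatorname{vol}\{\Delta\le\varepsilon\}\ge c\,\varepsilon^{1/p_1+\cdots+1/p_d}. \tag{2}$$

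This allows poor solutions arbitrarily close to $x^*$, which would be excluded by the further condition

$$\Delta(x)\le C\max_i|x_i-x_i^*|^{p_i}. \tag{3}$$

The closest result we know under conditions of type (2) is that of Zhou and Spall (2026), for blind search with sub-Gaussian noise and $p_i=p$. In terms of observations, their distance to $x^*$ is $O((\ln^2k/k)^{1/(4p)})$ almost surely if $d\le2p$, and $O(k^{-1/(2d)})$ in probability otherwise.

We propose a stratified, re-annealed variant of TS-MARS, called SR-MARS. It converges under the assumptions that Zhang and Hu (2017) place on $H$, without an upper bound and with or without noise. Moreover, in the three cases below, its reported means and standard deviations satisfy $|\mu_i-x_i^*|+\sigma_i=O(\rho_k^{1/p_i})$ almost surely.

| Observations | Conditions | $\rho_k$ |
|---|---|---|
| exact | (2) | $\exp(-ck/\ln k)$ |
| exact | (2) and (3) | $\exp(-ck)$ |
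| unbiased, with bounded variance | (2) | $\sqrt{\ln\ln k/k}$ |

Each row uses its own schedule, and none requires the exponents, the constants, or the variance. Our theorem also covers level sets that follow no power law. For $p_i=1$ we prove lower bounds of the same order for every algorithm. In particular, linear convergence is impossible under (2) alone.

The algorithm has to be changed to obtain such rates. When the supplied upper bound is strict, the variance of TS-MARS cannot decay at a polynomial rate, and for some gains allowed by its convergence theorem it does not tend to zero.

Section 2 proves this limitation and describes SR-MARS. Section 3 establishes convergence and the rates. Section 4 gives the lower bounds, and Section 5 concludes.

## 2 A STRATIFIED RE-ANNEALED MARS ALGORITHM

Let $\Gamma(x)=(x_1,\dots,x_d,x_1^2,\dots,x_d^2)$. A model is a vector $\eta$ of first and second moments, with means $\mu_i=\eta_i$ and variances $\sigma_i^2=\eta_{d+i}-\eta_i^2$. TS-MARS draws $X_k\in\mathbb X$ from the normal model $\eta_k$ and sets

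$$U_{k+1}=U_k+c_k(\Gamma(X_k)-U_k),\quad \eta_{k+1}=\eta_k+\alpha_k(U_{k+1}-\eta_k),\quad T_{k+1}=(1-\lambda_k)T_k.$$

Here $c_k=\beta_ke^{(H(X_k)-H^*)/T_k}$ and $H^*$ is an upper bound on $H$. The gains $\alpha_k,\beta_k$ are square summable but not summable, and $\alpha_k=o(\lambda_k)$, $\lambda_k=o(\beta_k)$.

**Proposition 1** Suppose that $\alpha_k,\beta_k,\lambda_k\in(0,1)$, that $U_0=\eta_0$ has positive variances, and that $H^*>H(x^*)$. Then TS-MARS satisfies $\limsup_k\sigma_{k,i}^2\ln k=\infty$. If $T_k\ln k\to0$, then $\inf_k\sigma_{k,i}^2>0$.

*Proof.* Put $g=H^*-H(x^*)$. Variance is a concave function of the moment vector, and $c_k<1$. Hence the $i$th variance of every $U_k$, and so of every $\eta_k$, is at least $\sigma_{0,i}^2\prod_{l\ge0}(1-c_l)$. If $T_k\ln k\le g/2$ eventually, then $c_k\le k^{-2}$ eventually and this product is positive.

Otherwise $T_k\ln k>g/2$ infinitely often. Concavity also gives

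$$\frac{\sigma_{k,i}^2}{T_k}\ge\frac{\sigma_{0,i}^2}{T_0}\prod_{l<k}\frac{1-\alpha_l}{1-\lambda_l}.$$

The right side diverges because its factors are eventually at least $1+\alpha_l$. □

The gains $\alpha_k=(k+2)^{-0.9}$, $\lambda_k=(k+2)^{-0.8}$, $\beta_k=(k+2)^{-0.6}$ are admissible and give $T_k\ln k\to0$. Thus Theorem 1 of Zhang and Hu (2017) needs a further hypothesis. We do not use it below.

### 2.1 Algorithm Description

We keep a fast Boltzmann-weighted recursion and a slow averaging recursion, but normalize the fast gain so that it cannot freeze. The run is divided into *cycles*, each cycle into *stages*, and each stage into *sweeps*. The sampling model and the temperature are fixed within a stage. An iteration is one observation.

Each stage has an integer index $q\ge1$. Define

$$n_q=(3dq+1)^d2^{dq},\qquad \theta_q=2^{-8dq-8},\qquad L_q=\ln(2n_q/\theta_q^2).$$

The sequence $L_q$ is increasing and is $O(q)$.

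Given a model and $a\in\{0,\dots,3dq\}^d$, put $s_i=2^{a_i}\sigma_i$. Let $f_a$ be the product of the laws $N(\mu_i,s_i^2)$ conditioned on the windows $[0,1]\cap[\mu_i-s_i,\mu_i+s_i]$. Split each window into $2^q$ intervals of equal probability, which gives $2^{dq}$ product cells. For every $a$ and every cell, a sweep draws one independent candidate from $f_a$ conditioned on that cell. If $\sigma_i=0$, the $i$th coordinate of all $n_q$ candidates is $\mu_i$.

We use two properties of this design.

* **(D1)** If $s_i>0$, the $i$th marginal density of $f_a$ is at least $e^{-1/2}/(2s_i)\ge1/(4s_i)$ on its window.
* **(D2)** A sweep misses a measurable set $E$ with probability at most $\exp(-2^{dq}f_a(E))$, because the hitting probabilities of the cells sum to $2^{dq}f_a(E)$.

With exact observations, set $\hat H(X)=H(X)$. With noisy observations at temperature $T$, let $\hat H(X)$ be the average of $m=\lceil L_q/T^2\rceil$ observations at $X$, each clipped to $[-1/T,1/T]$.

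Let $Q_j$ be the largest $q\ge1$ with $2^{5dq}\sqrt{2^{-j}\ln j}\le j^{-3}$, or $1$ if there is none. Cycle $j$ runs through the indices $q=Q_j,Q_j-1,\dots,1$ according to one of three schedules.

| Schedule | Observations | Stages of index $q$ | Sweeps per stage $\Lambda$ | Slack $\zeta$ |
|---|---|---|---|---|
| I | exact | $\lceil2^{j-10dq}/j\rceil$ | $j/\theta_q$ | $T$ |
| II | exact | $\lceil2^{j-10dq}\rceil$ | $1$ | $T$ |
| III | noisy | $1$ | $\lceil\ln j\rceil/\theta_q$ | $3/j$ |

**Stratified Re-annealed MARS (SR-MARS)**

**Step 0:** Choose a schedule and set $j=2$.

**Step 1:** Start cycle $j$ with $T=2^{5dQ_j}\sqrt{2^{-j}\ln j}$, $h=-\infty$, and the sampling model $\mu_i=\sigma_i=1/2$.

**Step 2:** Start a sweep with $W=0$ and $U$ equal to the sampling model. Generate the candidates one at a time. A candidate $X$ is *admitted* if $\hat H(X)\ge h-\zeta$, in which case set

$$W\leftarrow W+e^{\hat H(X)/T},\qquad U\leftarrow U+\frac{e^{\hat H(X)/T}}{W}(\Gamma(X)-U).$$

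**Step 3:** After the $l$th sweep of the stage, set $\eta\leftarrow\eta+(U-\eta)/l$. If $l<\Lambda$, return to Step 2.

**Step 4:** The stage outputs $\eta$, which becomes the sampling model. Set $h$ to the largest estimate computed in this cycle, and set $T\leftarrow2^{-5d}T$. If stages remain, begin the next one at Step 2. Otherwise *report* $\eta$, increase $j$ by one, and go to Step 1.

No population is stored, so $O(d)$ real numbers and counters suffice. A sweep returns the Boltzmann average of $\Gamma$ over its admitted candidates, or the sampling model if there are none.

Several ingredients are borrowed. Thresholded weights appear in Hu, Fu, and Marcus (2007), and sampling over a geometric range of radii in Golovin et al. (2020). Reducing the sampling effort as the search deepens follows Bartlett, Gabillon, and Valko (2019). The estimator is a version of the truncated mean of Bubeck, Cesa-Bianchi, and Lugosi (2013). Stratification and budget doubling are standard.

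## 3 GLOBAL CONVERGENCE AND RATES OF SR-MARS

Let $S(\varepsilon)=\{x\in\mathbb X:\Delta(x)\le\varepsilon\}$, let $v(\varepsilon)$ be its volume, and let $r_i(\varepsilon)=\sup_{x\in S(\varepsilon)}|x_i-x_i^*|$. Under Schedule III, we assume that an observation $Y$ at $X$ satisfies

$$E[Y\mid\text{past},X]=H(X),\qquad E[Y^2\mid\text{past},X]\le b^2 \tag{4}$$

for an unknown constant $b$. Schedules I and II are used only with exact observations.

**Assumptions:**

* **A1.** $v(\varepsilon)>0$ for all $\varepsilon>0$.
* **A2.** $r_i(\varepsilon)\to0$ as $\varepsilon\downarrow0$, for each $i$.
* **A3.** For some $K$ and all small $\varepsilon$, $\prod_ir_i(2\varepsilon)\le Kv(\varepsilon)$.
* **A4.** For some $K$ and all small $\varepsilon$, $S(\varepsilon)$ contains a closed axis-parallel box with side lengths $r_i(2\varepsilon)/K$.

A1 and A2 restate the assumptions on $H$ in Zhang and Hu (2017) and hold throughout this section. A3 and A4 are used only for rates, and A4 implies A3. By enlarging $K$, either can be made to hold for all $\varepsilon>0$.

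Condition (2) implies A1–A3 with $r_i(\varepsilon)=O(\varepsilon^{1/p_i})$, and adding (3) gives A4. All four test functions of Zhang and Hu (2017) satisfy (2) and (3) with $p_i=2$.

Below, $c$ and $C$ are positive constants that depend only on $H,d,b$ and may change from line to line. Within cycle $j$, stage $t\ge1$ has index $q_t$, temperature $T_t$, and output $(\mu_t,\sigma_t)$. Subscript $0$ refers to the model of Step 1.

For large $j$ we have $Q_j\sim j/(10d)$, $2^{-5d}j^{-3}<T_1\le j^{-3}$, and $2^{j-10dq}\ge j^6$ for $q\le Q_j$. In every schedule, the stages of index $q$ therefore use at most

$$C\,2^{j-10dq}n_qL_q/\theta_q\le C\,2^{j-q/2} \tag{5}$$

observations. Those of index $1$ use at least $c2^j$, so the length of cycle $j$ is of order $2^j$.

We measure error by

$$e_{t,i}^2=(\mu_{t,i}-x_i^*)^2+\sigma_{t,i}^2.$$

This squared error is affine in the moment vector and equals $(x_i-x_i^*)^2$ at $\Gamma(x)$. Every candidate $X$ of stage $t$ lies in the largest window, so

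$$|X_i-x_i^*|\le2^{3dq_t+1}e_{t-1,i},\qquad\text{and hence}\qquad e_{t,i}\le2^{3dq_t+1}e_{t-1,i}. \tag{6}$$

We say that a property holds for *nearly all* sweeps of a stage if it fails for at most a fraction $\theta_q$ of them. Suppose that a stage has $s/\theta_q$ sweeps, with $s$ an integer, and that each lacks the property with conditional probability at most $\theta_q^2$ given the past. By a union bound, the property holds for nearly all sweeps except with probability at most

$$\binom{s/\theta_q}{s}\theta_q^{2s}\le(e\theta_q)^s\le e^{-10s}. \tag{7}$$

Put $B=0$ for exact observations and $B=2b^2+1$ otherwise. A sweep is *accurate* if all its estimates have error at most $BT$. The first lemma controls the noise and the admission rule.

**Lemma 1** With probability one, every sufficiently late cycle has the following properties.

(a) In each stage, nearly all sweeps are accurate.

(b) Every candidate of stage $t$ that lies in $S(T_t)$ is admitted.

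(c) If stage $u$ has a candidate in $S(\gamma)$, then $e_{t,i}\le\max\{e_{u,i},r_i(\gamma')\}$ for all $t\ge u$. Here $\gamma'=\gamma+T_u$ under Schedules I and II, and $\gamma'=\gamma+5/j$ under Schedule III.

*Proof.* Consider Schedule III, and let $Z$ be $TY$ clipped to $[-1,1]$. Both $|Z-TY|$ and $Z^2$ are at most $T^2Y^2$. Since $e^z\le1+z+z^2$ on $[-1,1]$, condition (4) gives

$$E[e^{\pm Z}\mid\text{past},X]\le\exp(\pm TH(X)+2b^2T^2).$$

Iterating over the $m$ observations and applying Markov's inequality yields

$$P\big(|\hat H(X)-H(X)|>2b^2T+y\mid\text{past},X\big)\le2e^{-mTy}. \tag{8}$$

Taking $y=T$ shows that a sweep is inaccurate with conditional probability at most $2n_qe^{-L_q}=\theta_q^2$. There are at most $j$ stages, so by (7), property (a) fails with probability at most $j^{-9}$.

Next take $y=1/(2j)$, and use $mT\ge1/T\ge j^3$. For large $j$, some estimate in the cycle has error above $1/j$ with probability at most $C2^je^{-j^2/2}$. Both failure probabilities are summable, so by the Borel–Cantelli lemma both failures eventually cease.

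When all errors are at most $1/j$, a candidate in $S(T_t)$ has $\hat H\ge h-2/j-T_t\ge h-3/j$. This proves (b). In the setting of (c), $h\ge H(x^*)-\gamma-1/j$ after stage $u$, so all candidates admitted later lie in $S(\gamma')$. Each later output is a convex combination of the output of stage $u$ and the values of $\Gamma$ at those candidates. This proves (c).

For exact observations, (a) is immediate. The same arguments, with zero estimation error and $\zeta=T$, give (b) and (c). □

We call a cycle with these properties *reliable*. The next lemma bounds the error after one stage.

**Lemma 2** In a reliable cycle, suppose that nearly all sweeps of stage $t$ admit a candidate in $S(\gamma)$. Then, with $q=q_t$,

$$e_{t,i}^2\le r_i\big(\gamma+(2B+L_q)T_t\big)^2+4^{-dq-2}e_{t-1,i}^2.$$

*Proof.* Put $\varepsilon=\gamma+(2B+L_q)T_t$ and $D=2^{3dq+1}e_{t-1,i}$. By (6), every sweep returns a vector with squared error at most $D^2$.

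Consider an accurate sweep that admits a point of $S(\gamma)$. Each candidate outside $S(\varepsilon)$ has normalized weight at most $e^{-L_q}$, so together they weigh at most $\theta_q$. The squared error of this sweep is thus at most $r_i(\varepsilon)^2+\theta_qD^2$.

The remaining sweeps form a fraction at most $2\theta_q$. Hence $e_{t,i}^2\le r_i(\varepsilon)^2+3\theta_qD^2$, which implies the claim. □

For rates, we must also prevent the variances from collapsing too early. Define

$$\varepsilon_t=(1+2B+L_{q_t})T_t,\qquad R_{t,i}=r_i(\varepsilon_t),\qquad R_{0,i}=1.$$

The $R_{t,i}$ are positive and nonincreasing in $t$. The intervals $G_{t,i}=[0,1]\cap[x_i^*-R_{t-1,i},x_i^*+R_{t-1,i}]$ satisfy $S(T_t)\subseteq\prod_iG_{t,i}$.

Stage $t$ is *prepared* if, for some $a$ in its design and every $i$, the $i$th marginal density of $f_a$ is at least $1/(24R_{t-1,i})$ on $G_{t,i}$. By (D1) with $a=0$, stage 1 is prepared.

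A sweep of stage $t$ *succeeds* if, for each $i$, it has two candidates in $S(T_t)$ whose $i$th coordinates differ by at least $2^{-dq_t}R_{t-1,i}$. A stage succeeds if nearly all its sweeps do.

**Lemma 3** There is an integer $q_0=q_0(d,B)\ge2$ with the following property. If stages $1,\dots,u$ of a reliable cycle succeed, then $e_{u,i}\le2R_{u,i}$ for all $i$. If also $q_u\ge q_0$, then stage $u+1$ is prepared.

*Proof.* We have $e_{0,i}\le2R_{0,i}$. Suppose that $e_{t-1,i}\le2R_{t-1,i}$ and that stage $t$ succeeds. Success implies $2^{-dq_t}R_{t-1,i}\le2r_i(T_t)\le2R_{t,i}$. Lemma 1(b) and Lemma 2 with $\gamma=T_t$ then give

$$e_{t,i}^2\le R_{t,i}^2+\tfrac14\big(2^{-dq_t}R_{t-1,i}\big)^2\le2R_{t,i}^2.$$

The first claim follows by induction.

Now write $q=q_u$. At least half the sweeps of stage $u$ are both accurate and successful. In each of these, the two candidates separated in coordinate $i$ have normalized weights at least $e^{-1-2B}/n_q$. Since $(x-\mu)^2+(y-\mu)^2\ge(x-y)^2/2$,

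$$\sigma_{u,i}^2\ge\frac{e^{-1-2B}}{4n_q}\,4^{-dq}R_{u,i}^2.$$

Because $2^{2dq}/\sqrt{n_q}\to\infty$, there is $q_0\ge2$ such that $2^{3d(q-1)}\sigma_{u,i}\ge3R_{u,i}$ whenever $q\ge q_0$.

We also have $\sigma_{u,i}\le2R_{u,i}$ and $q_{u+1}\ge q-1$. The next design therefore contains a vector $a$ with

$$3R_{u,i}\le2^{a_i}\sigma_{u,i}\le6R_{u,i}\quad\text{for all }i.$$

As $|\mu_{u,i}-x_i^*|\le2R_{u,i}$, its $i$th window contains $G_{u+1,i}$. The required density bound follows from (D1). □

Conversely, the sweeps of a prepared stage are likely to succeed when the design is fine enough.

**Lemma 4** Suppose that stage $t$ is prepared, and write $q=q_t$.

(a) If $2^{dq}v(T_t)\ge3\cdot24^dL_q\prod_iR_{t-1,i}$, then each sweep fails with conditional probability at most $\theta_q^2$.

(b) If $S(T_t)$ contains a closed axis-parallel box with sides at least $144\cdot2^{-q}R_{t-1,i}$, then every sweep succeeds.

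*Proof.* Let $f_a$ be the law in the definition of a prepared stage.

(a) For each $i$, cut $S(T_t)$ into three parts of equal volume by two hyperplanes orthogonal to axis $i$. Each outer part has $f_a$-probability at least $2^{-dq}L_q$. By (D2), a sweep misses one of the $2d$ outer parts with probability at most $2de^{-L_q}\le\theta_q^2$.

The distance $w_i$ between the two hyperplanes satisfies $v(T_t)/3\le w_i\prod_{l\ne i}2R_{t-1,l}$. The hypothesis thus gives $w_i\ge2^{-dq}R_{t-1,i}$, so a sweep that hits all outer parts succeeds.

(b) Divide each side of the box into thirds. Each third has marginal probability at least $2\cdot2^{-q}$, so it contains a whole stratum. The product of the lower thirds and the product of the upper thirds therefore each contain a cell. The candidates from these two cells are sufficiently separated in every coordinate. □

We can now state the main results. The first needs no regularity of the level sets.

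**Theorem 1** Assume A1 and A2. Run Schedule I or II with exact observations, or Schedule III under (4). Let $\eta_k$ be the most recent stage output at iteration $k$. Then

$$\eta_k\to\Gamma(x^*)\quad\text{w.p.1.}$$

Moreover, w.p.1 the fraction of observations taken outside any given neighborhood of $x^*$ tends to zero.

*Proof.* Fix $\gamma>0$. In stage 1, all candidates are admitted, and $f_0$ has density at least $2^{-d}$ on $\mathbb X$. By (D2), some sweep of that stage misses $S(\gamma)$ with probability at most $C2^j\exp(-2^{dQ_j-d}v(\gamma))$. This is summable in $j$.

Also, $(2B+L_{Q_j})T_1=O(j^{-2})$. Lemma 2 for stage 1, followed by Lemma 1(c), shows that w.p.1

$$e_{t,i}^2\le r_i(2\gamma)^2+4^{-dQ_j}$$

at every stage of every sufficiently late cycle. Letting $\gamma\downarrow0$ along a sequence and using A2 proves convergence.

Now fix $\bar q$. By (6), the candidates of stages with index at most $\bar q$ converge to $x^*$. By (5), the other stages account for an asymptotic fraction at most $C2^{-\bar q/2}$ of the observations. Let $\bar q\to\infty$. □

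**Theorem 2** Assume A1–A3, and let $(\bar\mu_k,\bar\sigma_k)$ be the most recently reported model at iteration $k$. There are constants $c,C>0$ such that, w.p.1, for all large $k$ and all $i$,

$$|\bar\mu_{k,i}-x_i^*|+\bar\sigma_{k,i}\le C\,r_i(\rho_k),$$

where

(a) $\rho_k=\exp(-ck/\ln k)$ for Schedule I with exact observations;

(b) $\rho_k=\exp(-ck)$ for Schedule II with exact observations, provided A4 holds;

(c) $\rho_k=\sqrt{\ln\ln k/k}$ for Schedule III under (4).

In cases (a) and (b), the best observed value is also eventually within $\rho_k$ of $H(x^*)$.

*Proof.* By A3, $\prod_ir_i(2\varepsilon)\le2^dK\prod_ir_i(\varepsilon)$. Each $r_i$ is nondecreasing, so $r_i(2\varepsilon)\le2^dKr_i(\varepsilon)$. With $\nu=\log_2(2^dK)$, we obtain

$$r_i(y\varepsilon)\le(2y)^\nu r_i(\varepsilon)\qquad(y\ge1). \tag{9}$$

For $t\ge2$ we have $\varepsilon_{t-1}\le Cq_tT_t$. For $t=1$ and large $j$, we have $1/T_1\le Cq_1^3$, while $r_i(1)>0$. In both cases, (9) gives

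$$R_{t-1,i}\le Cq_t^{3\nu}r_i(T_t).$$

Since $2^q$ dominates every power of $q$, there is a constant $q^*\ge q_0$, independent of $j$, such that the inequality in Lemma 4(a) holds whenever $q_t\ge q^*$. Under A4, we choose $q^*$ so that the box condition in Lemma 4(b) holds as well.

Consider the event that some stage of cycle $j$ with index at least $q^*$ is prepared but fails. By Lemma 4(a) and (7), its probability is at most $C2^je^{-10j}$ under Schedule I and at most $j^{-9}$ under Schedule III. Under Schedule II and A4, it cannot occur.

Thus, w.p.1, every late cycle avoids this event and is reliable. Stage 1 is prepared, so Lemma 3 shows inductively that all stages of index at least $q^*$ succeed. If $u$ is the last of them, then

$$e_{u,i}\le2r_i(\varepsilon_u),\qquad \varepsilon_u\le CT_u.$$

Let $j$ be the last cycle completed by iteration $k$, so that $c2^j\le k\le C2^j$.

Under Schedules I and II, Lemma 1(c) with $\gamma=T_u$ preserves the bound $2r_i(\varepsilon_u)$ to the end of the cycle, because $2T_u\le\varepsilon_u$. Counting the stages of index $q^*$ gives $u\ge2^{j-10dq^*}/j$ and $u\ge2^{j-10dq^*}$, respectively. Since $T_u\le2^{-5d(u-1)}$, parts (a) and (b) follow. Stage $u$ observes a point of $S(T_u)$, which gives the statement about values.

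Under Schedule III, $T_u=2^{5dq^*}\sqrt{2^{-j}\ln j}\le C\rho_k$. Only $q^*-1$ stages remain, and by (6) each multiplies the error by at most $2^{3dq^*+1}$. Applying (9) proves (c). □

Part (c) bounds the location error. Under A3 alone, $H$ may take a poor value at the particular point $\bar\mu_k$. Under (2) and (3), part (c) also gives $\Delta(\bar\mu_k)=O(\sqrt{\ln\ln k/k})$ w.p.1.

## 4 WORST-CASE EXAMPLES

We now show that all three rates have the best possible order. A *method* is any measurable rule that uses a random seed and past observations to choose its queries, and that produces an estimate $\hat x_k\in\mathbb X$ after $k$ observations. Its memory is unrestricted.

Nested random instances are familiar from Kleinberg, Slivkins, and Upfal (2008). Iterated-logarithm lower bounds in sequential testing go back to Farrell (1964).

**Theorem 3** For every method, the following statements hold with $p_1=\dots=p_d=1$ and with constants in (2) and (3) that depend only on $d$.

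(a) With exact observations, there is an $H$ satisfying (2) such that w.p.1, $\|\hat x_k-x^*\|\ge\exp(-200k/\ln k)$ for all large $k$.

(b) With exact observations, there is an $H$ satisfying (2) and (3) such that w.p.1, $\|\hat x_k-x^*\|\ge8^{-4k-1}$ for all large $k$.

(c) With independent standard normal noise, there is an $H$ satisfying (2) and (3) such that w.p.1,

$$\limsup_{k\to\infty}\frac{\|\hat x_k-x^*\|}{\sqrt{\ln\ln k/k}}\ge\frac16.$$

*Proof.* It suffices to treat $d=1$. In higher dimensions, use $H(x_1)-\sum_{i\ge2}x_i$, whose observations carry the same information. We construct $H$ at random and prove each assertion almost surely. Fubini's theorem then supplies a fixed $H$.

The *left piece* and *right piece* of an interval are its subintervals in relative positions $[1/8,1/4)$ and $[3/4,7/8)$.

*Construction for (a).* Put $\ell_g=\lceil\log_2(g+2)\rceil$. To each binary word $u$ of length $g\ge0$, attach an independent random set $Z_u$. With probability $(g+1)^{-1/4}$, it is a uniformly chosen half of $\{1,\dots,2^{\ell_g}\}$. Otherwise it is empty.

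Each node $u$ of the following tree has an interval $I_u$, of length $\delta_u$, and a base value $h_u$. The root has interval $[0,1]$ and base $0$. At a node $u$ of generation $g$, proceed as follows.

* The child $u0$ occupies the left piece of $I_u$ and has base $h_u+\delta_u/8$.
* Divide the right piece $J^0$ into $2^{\ell_g}$ equal half-open cells, and mark those indexed by $Z_u$.
* If $Z_u\ne\emptyset$, form $J^0\supset J^1\supset\dots\supset J^{\ell_g}$ by repeatedly taking the half with more marked cells, choosing the left half in a tie. Set $H=h_u+\delta_u-|J^a|$ on the marked cells of $J^a\setminus J^{a+1}$. The last cell $J^{\ell_g}$ is marked and becomes the child $u1$, with base $h_u+\delta_u-|J^{\ell_g}|$.
* Set $H=h_u$ on the rest of $I_u$.

At a point lying in infinitely many nodes, let $H$ be the limit of their bases. Then $h_u\le H\le h_u+\delta_u$ on $I_u$. The *true path* $u_0,u_1,\dots$ takes child $1$ whenever it exists. Its intervals shrink to a point $x^*$.

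We check (2). Suppose that $x$ leaves the true path at $u$. If $x$ is not in a marked cell of $u$, then $\Delta(x)\ge\delta_u/8$. If it is in a marked cell of $J^a\setminus J^{a+1}$, then $\Delta(x)\ge|J^a|/2$. In both cases, $\Delta(x)\ge|x-x^*|/8$.

The true intervals and their chains $J^a$ form a nested sequence with successive length ratios at most $8$. On at least half of each interval $G$ in this sequence, the gap is at most $|G|$. Hence $v(\varepsilon)\ge\varepsilon/16$ for $\varepsilon\le1$, and (2) holds.

Let $\omega_g$ indicate that $Z_{u_g}\ne\emptyset$. The sum $\sum_g\omega_g\ell_g/(g+1)$ has finite mean, so Kronecker's lemma gives $\sum_{g<N}\omega_g\ell_g=o(N)$ w.p.1. Therefore, for all large $N$,

$$u_N\text{ has at most }N/4\text{ ones},\qquad\delta_{u_N}\ge16^{-N}. \tag{10}$$

*Lower bound for (a).* Put $N=2\lceil32k/\ln k\rceil$, and treat $\hat x_k$ as query $k+1$. Condition on the seed and on all $Z_u$ of generation at least $N$.

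A query can be answered by descending the tree. When it lies in the right piece of a node $u$ of generation below $N$, we *probe* whether its cell is marked. A negative answer ends the descent. After a positive answer, we disclose all of $Z_u$. There are thus at most $k+1$ negative probes in total.

The transcript of probes determines all observations. It also determines the word $w$ of the generation-$N$ node containing $\hat x_k$, if there is one. Each transcript is an intersection of events that concern individual sets $Z_u$, so these sets remain independent given the transcript.

Suppose that a node $u$ of generation $g$ received $s\le2^{\ell_g}/4$ negative probes. A random half of the cells avoids $s$ specified cells with probability at least $3^{-s}$. By Bayes' rule,

$$P(Z_u\ne\emptyset\mid\text{transcript})\ge(g+1)^{-1/4}3^{-s}. \tag{11}$$

This also holds if $u$ received a positive probe, since the probability is then one.

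If $w$ has at most $N/4$ ones, then at least $N/4$ of its prefixes with lengths in $[N/2,N)$ are followed by a zero. At least $N/8$ of these received at most $8(k+1)/N$ negative probes. For large $k$ this number is at most $(\ln N)/5$, so (11) applies and its right side is at least $N^{-1/2}$.

For $w$ to equal $u_N$, the sets at all these prefixes must be empty. Hence

$$P\big(\hat x_k\in I_{u_N},\ u_N\text{ has at most }N/4\text{ ones}\big)\le e^{-\sqrt N/8}.$$

This is summable in $k$. Together with (10), it shows that w.p.1, $\hat x_k\notin I_{u_N}$ for all large $k$. Since $x^*$ lies in a piece of $I_{u_N}$, eventually

$$|\hat x_k-x^*|\ge16^{-N}/8\ge\exp(-200k/\ln k).$$

*Construction for (b) and (c).* Let $I_0=[0,1]$, and let independent fair bits choose $I_{l+1}$ as the left or right piece of $I_l$. Set $H=-8^{-l}$ on $I_l\setminus I_{l+1}$, and $H=0$ at the common point $x^*$ of the intervals. Then $|x-x^*|\le\Delta(x)\le64|x-x^*|$, so (2) and (3) hold.

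*Lower bound for (b).* Fix the seed, put $N=4k$, and again treat $\hat x_k$ as query $k+1$. Let $D_t$ be the largest $l\le N$ such that one of the first $t$ queries lies in $I_l$.

The sequence $(D_t)$ allows us to reconstruct the run until it first reaches $N$. When it increases, the current query identifies $I_{D_t}$, and if $D_t<N$ its answer is $-8^{-D_t}$. When it does not increase, the answer can be read from the intervals already identified.

If $\hat x_k\in I_N$, then $D_{k+1}=N$, so the nondecreasing sequence $D_1,\dots,D_k$ determines the first $N$ bits. Hence

$$P(\hat x_k\in I_N)\le2^{-4k}\binom{5k}{k}\le(5e/16)^k.$$

This is summable, and $\hat x_k\notin I_N$ implies $|\hat x_k-x^*|\ge8^{-N-1}$.

*Lower bound for (c).* For $l\ge2$, put $k_l=\lfloor\frac12\,64^l\ln l\rfloor$. Let $\mathcal H_l$ be generated by the seed, the first $l$ bits, and the first $k_l$ observations. Let $\pi_l$ be the smaller of the two conditional probabilities for bit $l+1$ given $\mathcal H_l$.

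Fix the seed and the first $l$ bits. Any two objectives consistent with these bits differ by at most $8^{-l}$. The standard normal density $\phi$ satisfies $\int\phi(y-a)^2/\phi(y-a')\,dy=e^{(a-a')^2}$. Integrating out the observations in reverse order, their joint densities $f,f'$ under two such objectives satisfy

$$\int f^2/f'\le\exp(k_l64^{-l})\le\sqrt l.$$

The map $(f,f')\mapsto f^2/f'$ is jointly convex. The same bound therefore holds, in either order, for the mixture densities $g_0,g_1$ given the two values of bit $l+1$. Consequently,

$$E[1/\pi_l]\le E\int\frac{(g_0+g_1)^2}{2}\Big(\frac1{g_0}+\frac1{g_1}\Big)\le3+\sqrt l.$$

Thus $\sum_l1/(l^2\pi_l)<\infty$ w.p.1. Since $\sum_l1/l=\infty$, the Cauchy–Schwarz inequality forces $\sum_l\pi_l=\infty$ w.p.1.

Guess bit $l+1$ from the side of the midpoint of $I_l$ on which $\hat x_{k_l}$ falls, and let $E_l$ be the event that the guess is wrong. Then $E_l\in\mathcal H_{l+1}$ and $P(E_l\mid\mathcal H_l)\ge\pi_l$. Lévy's extension of the Borel–Cantelli lemma states that such events occur infinitely often, almost surely on the set where their conditional probabilities have infinite sum (Williams 1991, Section 12.15).

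On $E_l$ we have $|\hat x_{k_l}-x^*|\ge8^{-l}/4$. Finally, $8^{-l}\sim\sqrt{\ln\ln k_l/(2k_l)}$ and $1/(4\sqrt2)>1/6$. □

All these objectives have $r_i(\varepsilon)=O(\varepsilon)$. Theorem 3 therefore matches each part of Theorem 2 up to the constants $c$ and $C$.

## 5 CONCLUSIONS

SR-MARS achieves the almost sure convergence sought for TS-MARS under the same assumptions on the objective, without a known upper bound and with noise of bounded variance allowed. Under the volume condition A3, it attains the optimal orders $\exp(-ck/\ln k)$ for exact observations and $\sqrt{\ln\ln k/k}$ for noisy ones, measured through the radii of the level sets. Linear convergence with exact observations becomes possible under the box condition A4.

The rates concern the model reported at the end of each cycle, and the schedule must be chosen to match the case. The results are asymptotic and assume exact arithmetic. The stage sizes grow at least exponentially with $d$, and we have not tested the algorithm numerically. Finding schedules that keep these rates with practical constants remains open.
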